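# Doubly Robust Empirical Likelihood and Model Selection with Nonparametric Working Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical likelihood criterion ELCIC selects regression models when outcomes are missing at random, provided that one of two working models is correct and both are fitted at the root-$n$ rate. We remove the rate requirement. We assume bounded outcomes, a fixed number of bounded candidate variables, and an observation probability bounded away from zero.

We add two corrections to the augmented inverse probability weighted equations, each of which vanishes when it is not needed. ELCIC is then consistent for any two Donsker working classes if either is correct, however irregular the other nuisance function is. If the classes have uniform entropy $O(\delta^{-p})$ with $p<2$, Wilks' theorem holds uniformly over the union of the two models.

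Converses are proved for convex classes in the problem of deciding whether a mean is zero. When the outcome class contains the constants, the smallest uniformly detectable mean has exponent $\min(1/2,1/p)$, where $p$ is the larger fat-shattering exponent. When the covariates are uniform and both classes contain the polynomials, pointwise consistent selection is possible if and only if both classes are countable unions of totally bounded sets. With a suitable penalty, the corrected criterion attains both limits.

## 1. Introduction

Variable selection often has to be carried out when some outcomes are missing. A standard tool is augmented inverse probability weighting (AIPW), which combines a working model for the probability $\pi$ of observing the outcome with one for the outcome regression $a$ (Robins, Rotnitzky and Zhao, 1994). With parametric working models, it is enough that one of them be correct. AIPW has no likelihood, so BIC does not apply. Chen, Wang, Wu and Li (2020) introduced ELCIC, a penalized empirical likelihood ratio evaluated at plug-in estimators, and singled out AIPW as a problem that their criterion can handle.

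Their Condition 5 requires root-$n$ estimators of all nuisance parameters. Yet they also point out that correct working models are hard to specify. Flexible classes are more likely to contain the truth, but they bring a difficulty. The AIPW bias is a product of two errors (Chernozhukov et al., 2018). If one model is wrong, the slow error of the other enters at first order, and the criterion can mistake it for a signal.

Several literatures address this bias.

- Doubly robust inference allows one inconsistent fit (van der Laan, 2014; Benkeser et al., 2017; Bonvini et al., 2024; van der Laan, Luedtke and Carone, 2024). It needs further regularity of regressions on the fitted and true nuisance values. Dukes, Vansteelandt and Whitney (2021) conjecture that their pointwise results of this kind cannot be made uniform.
- For high-dimensional working models, Tan (2020) and Smucler, Rotnitzky and Robins (2019) need the limit of the wrong fit to be at least approximately sparse. Bradic, Wager and Zhu (2019) need both parametric forms to be correct.
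- Higher-order influence functions give root-$n$ inference under weak Hölder conditions (Liu et al., 2017), using linear approximation of these classes.
- Balancing allows an irregular $\pi$ if the outcome model is known to be correct (Athey, Imbens and Wager, 2018; Hirshberg and Wager, 2021). Debiased weighting allows an irregular $a$ if a sparse logistic model for $\pi$ is known to be correct (Wang and Shah, 2024).

Here we treat general classes, without knowing which is correct and without regularity or convergence conditions on the wrong side. Our two corrections adapt the two methods in the last item. Using one correction for each nuisance function goes back to van der Laan (2014). Two further facts drive our results. A quadratic tolerance makes the unneeded correction exactly zero. An exchangeability argument shows that the other correction stabilizes, which gives a uniform Wilks theorem. We also determine, for convex classes, how far double robustness can extend.

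Our remainder is essentially a squared estimation error plus a product of approximation errors. As we recall, remainders of this shape appear for the partially linear model in recent preprints of Y. Gu and coauthors, and we claim no priority for the shape.

Section 2 presents the method and the theorems. Section 3 works through four cases, and Section 4 discusses limitations. Proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Empirical Likelihood with Missing Outcomes

We observe $n$ independent copies of $(Z,R,RY)$ under a distribution $P$, where $R=1$ if $Y$ is observed. The vector $Z$ lies in a standard Borel space. It consists of candidate variables $X\in\mathbb R^L$, with $L$ fixed, and arbitrary auxiliary variables. Put $\pi(Z)=E(R\mid Z)$ and $a(Z)=E(Y\mid Z)$. For a given inverse link $\mu$, the target $\beta_0$ solves
$$E[X\{Y-\mu(X^{\mathrm T}\beta_0)\}]=0. \tag{2.1}$$
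The candidate models are the subsets of $\{1,\dots,L\}$, and the true model $M_0$ is the support of $\beta_0$.

Split the sample into three folds of sizes $m$, $m$ and $N=n-2m$, where $m\le n/3$. Their averages are $\mathbb P_1,\mathbb P_2,\mathbb P_3$. We write $Ph$ for the mean of $h$ over a new observation with fitted functions held fixed, $\|h\|=(Ph^2)^{1/2}$, and $|\cdot|$ for the Euclidean norm.

Given pseudo-outcomes $\tilde Y_i$ on the third fold, let
$$g_i(\beta)=X_i\{\tilde Y_i-\mu(X_i^{\mathrm T}\beta)\},\qquad 
\ell(\beta)=2\sup_\lambda\sum_i\log\{1+\lambda^{\mathrm T}g_i(\beta)\}.$$
Thus $\ell$ is minus twice the log empirical likelihood ratio (Owen, 2001).

Fix a closed ball $\mathcal B\subset\mathbb R^L$. The plug-in estimator $\hat\beta_M\in\mathcal B$ vanishes outside $M$ and solves the coordinates of $\mathbb P_3g(\beta)=0$ that belong to $M$. The criterion is
$$\mathrm{ELCIC}(M)=\ell(\hat\beta_M)+\omega_n|M|, \tag{2.2}$$
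and is infinite if there is no solution. Chen et al. take $\omega_n=\log n$.

### 2.2 Derivation of the Corrected Estimating Equations

Let $\Pi$ and $\mathcal A$ be the working classes for $\pi$ and $a$. They and $P$ may depend on $n$, but constants may not. Our limit statements therefore hold uniformly over any set of distributions that satisfy the conditions with the same constants and rates. All classes are assumed pointwise measurable.

**Condition 1** (Missingness and Bounds). $R$ and $Y$ are independent given $Z$. Also $|Y|\le1$, $|X|\le1$, and $\pi\ge\eta$ for a known $\eta\in(0,1/2]$. Members of $\Pi$ take values in $[\eta,1]$, and members of $\mathcal A$ take values in $[-1,1]$.

Let $\hat\pi\in\Pi$ minimize $\mathbb P_1(R-f)^2$ and let $\hat a\in\mathcal A$ minimize $\mathbb P_1R(Y-f)^2$, each to within $1/m$. Choose $\tau>0$ and define the tolerance
$$q(f)=\tau+\tfrac12(\mathbb P_2f^2+\mathbb P_3f^2).$$
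The quadratic term is borrowed from offset complexities (Liang, Rakhlin and Sridharan, 2015).

We compute two vectors indexed by the third fold. The *weight correction* $v$ minimizes $\mathbb P_3v^2$ subject to $R_i\le R_i/\hat\pi(Z_i)+v_i\le R_i/\eta$ and
$$\big|\mathbb P_3(vXf)-\mathbb P_3\{(1-R/\hat\pi)Xf\}\big|_\infty\le q(f)\quad\text{for all }f\in\mathcal A-\hat a. \tag{2.3}$$
The *augmentation correction* $u$ minimizes $\mathbb P_3u^2$ subject to $|u_i|\le2/\eta^2$ and
$$\big|\mathbb P_3(uXf)-\mathbb P_2\{R(Y-\hat a)\hat\pi^{-2}Xf\}\big|_\infty\le q(f)\quad\text{for all }f\in\Pi-\hat\pi. \tag{2.4}$$
An infeasible program returns zero. The pseudo-outcome is
$$\tilde Y=\hat a+(R/\hat\pi+v)(Y-\hat a)-u(R-\hat\pi). \tag{2.5}$$
Setting $u=v=0$ gives ordinary AIPW.

Both programs are convex, even if the classes are not. Checking (2.3) or (2.4) amounts to $2L$ weighted least squares fits over the class. If $\mathcal A$ is correct, then $u=0$ with probability tending to one, and $v$ removes the first-order effect of $\hat a-a$. If $\Pi$ is correct, the roles are reversed.

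**Condition 2** (Complexity). There is an $\epsilon$ with $m^{-1}\le\epsilon^2=o(\tau)$, where $\tau\to0$, such that for $\mathcal F\in\{\Pi,\mathcal A\}$ and all $r\ge\epsilon$,
$$E\sup_{f\in\mathcal F-\mathcal F,\ \|f\|\le r}\Big|\frac1m\sum_{i=1}^m\sigma_if(Z_i)\Big|\le\epsilon r.$$
Here the $\sigma_i$ are independent random signs.

**Condition 3** (Double Robustness). There are nonrandom $\pi^*\in\Pi$ and $a^*\in\mathcal A$ whose errors $\Delta_\pi=\|\pi-\pi^*\|$ and $\Delta_a=\|a-a^*\|$ satisfy $\Delta_\pi\Delta_a\to0$.

Condition 2 says that $\epsilon$ bounds the usual critical radius of the classes. It places no restriction on the true $\pi$ and $a$. Condition 3 holds with $\Delta_\pi\Delta_a=0$ whenever either class is correct, and it also allows approximate correctness. Put
$$\rho_n=\tau+\Delta_\pi\Delta_a.$$

**Theorem 1.** *Under Conditions 1–3, there is a uniformly bounded function $Y^*$ of one observation, determined by $P$ and the first fold, such that $E(Y^*\mid Z,\text{first fold})=a(Z)$ and*
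$$\mathbb P_3X(\tilde Y-Y^*)=O_p(\rho_n)+o_p(n^{-1/2}),\qquad \mathbb P_3(\tilde Y-Y^*)^2=o_p(1).$$

The usual bound on the AIPW bias is $(\epsilon+\Delta_\pi)(\epsilon+\Delta_a)$. Theorem 1 removes both cross terms. With one class correct and the other wrong, the bound falls from $\epsilon$ to $\tau$, which may exceed $\epsilon^2$ by an arbitrarily slowly growing factor.

### 2.3 Wilks' Theorem and Model Selection Consistency

**Condition 4** (Regularity of the Mean Model). The function $\mu$ is fixed and has a continuous positive derivative. Equation (2.1) has a root $\beta_0$, and $\mathcal B$ contains the unit ball around it. The eigenvalues of $E\{XX^{\mathrm T}\operatorname{var}(Y\mid Z)\}$ are bounded away from zero.

Write $\hat\beta$ for the estimator in the full model, and let $H=E\{XX^{\mathrm T}\mu'(X^{\mathrm T}\beta_0)\}$.

**Corollary 1.** *Under Conditions 1–4, $\hat\beta-\beta_0=O_p(n^{-1/2}+\rho_n)$. If $\rho_n=o(n^{-1/2})$, then*
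$$\ell(\beta_0)\to\chi^2_L\quad\text{in distribution}.$$
*If in addition $\Delta_\pi+\Delta_a\to0$ and $m=o(n)$, then*
$$\hat\beta-\beta_0=\frac1n\sum_{i=1}^nH^{-1}X_i\Big\{a(Z_i)+\frac{R_i\{Y_i-a(Z_i)\}}{\pi(Z_i)}-\mu(X_i^{\mathrm T}\beta_0)\Big\}+o_p(n^{-1/2}).$$

The same chi-squared calibration thus applies whichever model is correct. The last display is the expansion of AIPW with known $\pi$ and $a$, so the corrections cost nothing to first order when both models are correct.

**Theorem 2.** *Let $b_n=\min_{l\in M_0}|\beta_{0l}|$, with $b_n=\infty$ if $M_0$ is empty. Assume Conditions 1–4 and*
$$\omega_n/(1+n\rho_n^2)\to\infty,\qquad nb_n^2/\omega_n\to\infty.$$
*Then $P\{\min_{M\ne M_0}\mathrm{ELCIC}(M)>\mathrm{ELCIC}(M_0)\}\to1$.*

In particular, the penalty $\log n$ can be kept whenever $\rho_n=O(n^{-1/2})$.

### 2.4 Limits of Doubly Robust Selection

The converses concern the simplest selection problem.

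**Condition 5** (One Coefficient). $X=1$, $\mu$ is the identity and $\mathcal B=[-2,2]$, so that $\beta_0=EY$. The classes are fixed and convex, with the ranges in Condition 1, and $\mathcal A$ contains the constants $\pm1$.

Let $\mathcal P$ contain all distributions that satisfy Condition 1 and $E\operatorname{var}(Y\mid Z)\ge1/4$, and have $\pi\in\Pi$ or $a\in\mathcal A$ up to null sets. A selector *detects* a sequence $b_n$ if its error probability tends to zero uniformly over the members of $\mathcal P$ with $\beta_0=0$ or $|\beta_0|\ge b_n$.

A class *$\delta$-shatters* $z_1,\dots,z_K$ if there are levels $h_j$ such that, for every sign vector $\sigma$, some member $f$ has $\sigma_j\{f(z_j)-h_j\}\ge\delta$ for all $j$. Let $\operatorname{fat}(\delta)$ be the supremum of the sizes of sets $\delta$-shattered by $\Pi$ or by $\mathcal A$, and put
$$p=\limsup_{\delta\to0}\frac{\log\operatorname{fat}(\delta)}{\log(1/\delta)}\in[0,\infty].$$

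**Theorem 3.** *Assume Condition 5.*

*(a) If $0<\gamma<\min(1/2,1/p)$, then ELCIC with suitable $\tau$ and $\omega_n$ detects $n^{-\gamma}$.*

*(b) If $\gamma>\min(1/2,1/p)$, then no selector detects $n^{-\gamma}$.*

*(c) Some selector detects some sequence $b_n\to0$ if and only if $\operatorname{fat}(\delta)<\infty$ for every $\delta>0$. In that case ELCIC, suitably tuned, detects such a sequence.*

For $p>2$, it follows that no estimator is uniformly root-$n$ consistent on $\mathcal P$, since thresholding it would contradict (b). For $p<2$, Wilks' theorem holds uniformly by Case 2 below. The threshold is therefore $p=2$ for every pair of classes covered by Condition 5.

Chen et al. ask for consistency at each fixed distribution. This weaker property also has an exact boundary.

**Theorem 4.** *Assume Condition 5, and restrict $\mathcal P$ to distributions with $Z$ uniform on $[0,1]^d$. Suppose that each class contains all polynomials with values in its range. Then some selector is consistent at every such distribution if and only if both classes are countable unions of totally bounded subsets of $L_2$. In that case ELCIC is consistent when computed from suitable finite subclasses with suitable $\tau$ and $\omega_n$.*

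For example, one may take all Hölder functions, of unknown order and radius. One may not take all continuous functions: by Baire's theorem, some totally bounded piece would be dense in a supremum-norm ball, and such a ball contains an infinite $L_2$-separated set.

## 3. Case Studies

Let $\mathcal E(\delta)$ be the supremum, over finitely supported probability measures $\nu$, of the log covering number of a class in $L_2(\nu)$. Let $\mathfrak R_m$ be the expected supremum of $|m^{-1}\sum\sigma_if(Z_i)|$ over the class. For classes bounded by one, we use three known inequalities:
$$\mathfrak R_m\le C\inf_{0<\delta<1}\Big\{\delta+m^{-1/2}\int_\delta^1\sqrt{1+\mathcal E}\Big\}, \tag{3.1}$$
$$\mathfrak R_m\le C\Big\{\frac{J(r)}{\sqrt m}+\frac{J(r)^2}{r^2m}\Big\}\quad\text{if all }\|f\|\le r\le1,\qquad J(r)=\int_0^r\sqrt{1+\mathcal E}, \tag{3.2}$$
$$\mathcal E(\delta)\le C\operatorname{fat}(c\delta)\log(2/\delta),\qquad 0<\delta<1. \tag{3.3}$$
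These are Dudley's chaining bound, Theorem 2.1 of van der Vaart and Wellner (2011), and Theorem 1 of Mendelson and Vershynin (2003).

In Cases 1–3 we assume Conditions 1 and 4, and that at least one class is correct.

**Case 1: Donsker Classes.** Fix $P$ and any two $P$-Donsker classes. The expectation in Condition 2 is $O(m^{-1/2})$ uniformly in $r$. By asymptotic equicontinuity it is $o(m^{-1/2})$ for $r\le m^{-1/8}$ (van der Vaart and Wellner, 1996, Section 2.3). The required inequality therefore holds for some $\epsilon^2=o(m^{-1/2})$.

Take $m=\lfloor n/3\rfloor$, $\tau=n^{-1/2}$ and $\omega_n=\log n$. Then $\hat\beta$ is root-$n$ consistent and ELCIC is consistent. These tuning values do not depend on the classes.

**Case 2: Smoothness and Shape Restrictions.** Suppose that $\mathcal E(\delta)\le C\delta^{-p}$ for both classes, with $p<2$. By (3.2) we may take $\epsilon^2=Cm^{-2/(2+p)}$. With $m=\lfloor n/\log n\rfloor$ and $\tau=n^{-1/2}/\log n$, Wilks' theorem holds uniformly. With $\omega_n=\log n$, so does selection consistency when $nb_n^2/\log n\to\infty$.

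Examples are Hölder balls of order greater than $d/2$ on $[0,1]^d$, bounded monotone functions on the line, and convex hulls of fixed bounded VC classes.

**Case 3: Many Auxiliary Variables.** Let $Z\in\mathbb R^d$. Let each class consist of functions $\psi(Z^{\mathrm T}\theta)$, where $\psi$ is a fixed monotone map into the permitted range and $\theta$ has at most $s$ nonzero entries. This is a union of at most $d^s$ VC classes of dimension $O(s)$, so (3.2) gives $\epsilon^2=Cs\log(dm)/m$.

Suppose that $s\log(dn)=o(\sqrt n)$. Take $m=\lfloor n/3\rfloor$ and $\tau=\epsilon n^{-1/4}$. Then the two conclusions of Case 2 hold. No restricted eigenvalue condition on $Z$ is needed, and the other nuisance function need not have any sparse approximation.

**Case 4: Failure without the Corrections.** Let $X=1$, let $\mu$ be the identity, and let $Z$ be uniform on $K=\lceil n^{1/4}\rceil$ points. Let $Y$ be an independent random sign and $\pi=1/2$, so that $M_0$ is empty. Take $\Pi=\{1\}$, let $\mathcal A$ contain all functions into $[0,1]$, and set $m=\lfloor n/3\rfloor$.

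The least squares fit $\hat a$ is the positive part of the observed cell means. Given the cell counts, these positive parts are independent, with means and standard deviations of order $\sqrt{K/m}$. So with probability tending to one, the AIPW bias $P\hat a/2$ exceeds $c\sqrt{K/m}$. By Lemma 4 below, the uncorrected statistic satisfies $\ell(0)\ge c'K\gg\log n$, and the wrong model is selected.

The corrected criterion is consistent, because $a\in\mathcal A$ and Condition 2 holds with $\epsilon^2=K/m$ and $\tau=n^{-1/2}$.

## 4. Discussion

Under the stated bounds, double robustness of inference and selection extends from parametric working models to all classes with uniform entropy exponent below two. For convex classes it cannot extend past that exponent at the root-$n$ scale. Theorem 1 also applies to each arm of an unconfounded observational study with overlap.

Several questions remain. We assume bounded outcomes, a known $\eta$ and a fixed $L$. Theorem 3 identifies the exponent but not logarithmic factors, and it leaves uniform root-$n$ inference at $p=2$ undecided. The converses are proved only for convex classes. We claim no efficiency when one model is wrong. Least squares over a nonconvex class can be computationally hard. Finally, all results are asymptotic, and we have not studied the choice of $m$ and $\tau$ numerically.

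## Supplementary Material

## S1. Technical Proofs

Below, $C$ and $c$ are positive constants that may change between lines.

### S1.1 Proof of Theorem 1

We need three lemmas. Put $e_\pi=\pi-\hat\pi$ and $e_a=a-\hat a$.

**Lemma 1.** *Let $\mathcal F\in\{\Pi,\mathcal A\}$ and $f_0\in\mathcal F$, and let $W$ be a function of one observation bounded by a constant. Let $\mathbb P$ average over at least $m$ observations independent of the choice of $(W,f_0)$. For $t\ge\epsilon^2$ and $j=1,2$,*
$$E\sup_{f\in\mathcal F-f_0}\frac{|(\mathbb P-P)Wf^j|}{t+\|f\|^2}\le\frac{C\epsilon}{\sqrt t}.$$

*Proof.* Rademacher averages do not increase with the sample size, as one sees by averaging over leave-one-out samples. The maps $y\mapsto W_iy^j$ vanish at zero and are uniformly Lipschitz on $[-2,2]$. Symmetrization, contraction (Ledoux and Talagrand, 1991, Theorem 4.12) and Condition 2 therefore give
$$E\sup_{\|f\|\le r}|(\mathbb P-P)Wf^j|\le C\epsilon r,\qquad r\ge\epsilon.$$
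Split the class into the ball of radius $r_0$ and the shells between successive radii $r_l=2^l\sqrt t$. On the $l$th piece the denominator is at least $r_l^2/4$. Summing $C\epsilon/r_l$ over $l\ge0$ proves the claim. ∎

**Lemma 2.** *$\|e_a\|=O_p(\Delta_a+\epsilon)$ and $\|e_\pi\|=O_p(\Delta_\pi+\epsilon)$.*

*Proof.* For $f=\hat a-a^*$, the definition of $\hat a$ gives
$$\mathbb P_1Rf^2\le2\mathbb P_1R(Y-a^*)f+\epsilon^2.$$
Apply Lemma 1 with $f_0=a^*$ and $t=A^2\epsilon^2$, where $A\ge1$. With probability at least $1-C/A$, both averages are within $(\eta/6)(t+\|f\|^2)$ of their population values. Then
$$\eta\|f\|^2\le2\Delta_a\|f\|+(\eta/2)(t+\|f\|^2)+\epsilon^2,$$
so $\|f\|\le C(\Delta_a+A\epsilon)$. For $\hat\pi$, replace $(R,Y)$ by $(1,R)$. ∎

Define the ideal corrections
$$v^o=R(1/\pi-1/\hat\pi),\qquad u^o=\pi e_a/\hat\pi^2.$$
They obey the coordinatewise bounds of their programs. Also $\|v^o\|\le C\|e_\pi\|$ and $\|u^o\|\le C\|e_a\|$.

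Let $(x,x^o,\mathcal H,T)$ stand for either $(v,v^o,\mathcal A-\hat a,(Z,R))$ or $(u,u^o,\Pi-\hat\pi,Z)$. In each case, $x$ depends on the third fold only through the $T_i$. Put $Q(f)=\tau+\|f\|^2$.

**Lemma 3.**

*(a) With probability tending to one, $\mathbb P_3x^2\le\mathbb P_3(x^o)^2$ and $|\mathbb P_3(x-x^o)Xf|_\infty\le2Q(f)$ for all $f\in\mathcal H$.*

*(b) If $\|x^o\|=O_p(\epsilon)$, then $x=0$ with probability tending to one.*

*(c) There is a function $\bar x(T)$, determined by $P$ and the first fold, that obeys the coordinatewise bounds and satisfies $\|\bar x\|\le\|x^o\|$ and $E\mathbb P_3(x-\bar x)^2\to0$.*

*Proof.* Condition on the first fold. Both constraints have the form $|\mathbb P_3xXf-\hat\Lambda(f)|_\infty\le q(f)$, where $\hat\Lambda(f)$ is an average with mean $Px^oXf$.

Let $\kappa=(\epsilon^2/\tau)^{1/4}$. It tends to zero, so assume $\kappa\le1/5$. Let $G$ be the event that, for all $f\in\mathcal H$,
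$$|\mathbb P_3x^oXf-\hat\Lambda(f)|_\infty\le\kappa Q(f),\qquad|q(f)-Q(f)|\le\kappa Q(f).$$
Lemma 1 with $t=\tau$ and Markov's inequality give $P(G^c)\le C\kappa$.

(a) On $G$, the vector $x^o$ is feasible. Minimality gives the first claim, and the triangle inequality gives
$$|\mathbb P_3(x-x^o)Xf|_\infty\le(1+2\kappa)Q(f). \tag{S1.1}$$

(b) Since $\mathbb P_3f^2\le2q(f)$ and $q(f)\ge\tau$, the Cauchy–Schwarz inequality gives, on $G$,
$$|\hat\Lambda(f)|_\infty\le\big[2\kappa+\{2\mathbb P_3(x^o)^2/\tau\}^{1/2}\big]q(f).$$
The bracket does not depend on $f$ and is $o_p(1)$ unconditionally. When it is at most one, zero is feasible and hence optimal.

(c) Let $x'=x$ on $G$ and $x'=x^o$ otherwise. The minimizer is unique, and $G$ is invariant under permutations of the third fold. The pairs $(x_i',T_i)$ are therefore identically distributed. Define
$$\bar x(T_i)=E(x_i'\mid T_i).$$
This function obeys the coordinatewise bounds, and $P\bar x^2\le E\mathbb P_3x'^2\le P(x^o)^2$. By (S1.1),
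$$|P(\bar x-x^o)Xf|_\infty=|E\mathbb P_3(x'-x^o)Xf|_\infty\le(1+2\kappa)Q(f).$$
Hence $\tilde x=(1-5\kappa)\bar x+5\kappa x^o$ satisfies $|P(\tilde x-x^o)Xf|_\infty\le(1-3\kappa)Q(f)$.

The function $\tilde x$ does not depend on the last two folds. By Lemma 1, with probability $1-O(\kappa)$, replacing $P$ by $\mathbb P_3$ in the last inequality costs at most $\kappa Q(f)$ for all $f$. If $G$ also occurs, then
$$|\mathbb P_3\tilde xXf-\hat\Lambda(f)|_\infty\le(1-\kappa)Q(f)\le q(f).$$
So $\tilde x$ is feasible, and $\mathbb P_3x'^2\le\mathbb P_3\tilde x^2$.

All these quantities are bounded, so $E\mathbb P_3x'^2\le P\bar x^2+C\kappa$. Since $\bar x$ is a conditional expectation,
$$E\mathbb P_3(x'-\bar x)^2=E\mathbb P_3x'^2-P\bar x^2\le C\kappa.$$
Finally, $x=x'$ outside an event of probability at most $C\kappa$. ∎

*Proof of Theorem 1.* Expanding (2.5) gives the identity
$$\tilde Y=a+(R/\hat\pi+v)(Y-a)+(e_a/\hat\pi-u)(R-\pi)+B,$$
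where
$$B=e_\pi e_a/\hat\pi+ve_a-ue_\pi.$$
Define
$$Y^*=a+(R/\hat\pi+\bar v)(Y-a)+(e_a/\hat\pi-\bar u)(R-\pi). \tag{S1.2}$$
It is bounded, has conditional mean $a(Z)$, and satisfies
$$\tilde Y-Y^*=(v-\bar v)(Y-a)-(u-\bar u)(R-\pi)+B.$$

Given the first two folds and all $(Z_i,R_i)$, the vector $v-\bar v$ is fixed, and the $Y_i-a(Z_i)$ in the third fold are independent and centered. Given the first two folds and all $Z_i$, the same holds for $u-\bar u$ and $R_i-\pi(Z_i)$. By Lemma 3(c), the first two terms contribute $o_p(n^{-1/2})$ to $\mathbb P_3X(\tilde Y-Y^*)$, and their mean squares are $o_p(1)$.

Lemmas 2 and 3(a) and the Cauchy–Schwarz inequality give
$$\mathbb P_3|B|=O_p\{(\Delta_\pi+\epsilon)(\Delta_a+\epsilon)\}=o_p(1). \tag{S1.3}$$
As $B$ is bounded, $\mathbb P_3B^2=o_p(1)$. It remains to show that $\mathbb P_3XB=O_p(\rho_n)$. We split the indices $n$ into three sets.

**(I)** $\Delta_a\le\epsilon$. Then $\|u^o\|=O_p(\epsilon)$, so $u=0$ with probability tending to one. On that event,
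$$B=(v-v^o)(a^*-\hat a)+(v-v^o)(a-a^*)+(v^o+e_\pi/\hat\pi)e_a.$$
Multiply by $X$ and average. The first term is $O_p(\tau)$ by Lemma 3(a), because $\|a^*-\hat a\|=O_p(\epsilon)$. The second is $O_p\{(\Delta_\pi+\epsilon)\Delta_a\}=O_p(\rho_n)$. The third is centered, since $E(v^o\mid Z)=-e_\pi/\hat\pi$ given the first fold. It is therefore $O_p(\epsilon N^{-1/2})=O_p(\epsilon^2)$.

**(II)** $\Delta_\pi\le\epsilon<\Delta_a$. Now $v=0$ with probability tending to one, and then
$$B=-(u-u^o)(\pi^*-\hat\pi)-(u-u^o)(\pi-\pi^*)-e_ae_\pi^2/\hat\pi^2.$$
The three terms contribute $O_p(\tau)$, $O_p(\Delta_a\Delta_\pi)$ and $O_p(\epsilon^2)$.

**(III)** $\min(\Delta_\pi,\Delta_a)>\epsilon$. Then (S1.3) is already $O_p(\Delta_\pi\Delta_a)$. ∎

### S1.2 Proof of Corollary 1

**Lemma 4.** *Suppose that $|g_i|\le A$ for a constant $A$. Put $\bar g=\mathbb P_3g$ and $\hat\Sigma=\mathbb P_3gg^{\mathrm T}$. Then $\ell\ge N|\bar g|^2/(2A^2)$. If $\bar g\to0$ and $\hat\Sigma\succeq cI$, then $\ell=\{1+o(1)\}N\bar g^{\mathrm T}\hat\Sigma^{-1}\bar g$.*

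*Proof.* For the lower bound, take $\lambda=\bar g/(2A^2)$ and use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$.

The second claim is trivial if $\bar g=0$. Otherwise, uniformly on $|\lambda|\le4|\bar g|/c$,
$$\mathbb P_3\log(1+\lambda^{\mathrm T}g)=\lambda^{\mathrm T}\bar g-\tfrac12\{1+o(1)\}\lambda^{\mathrm T}\hat\Sigma\lambda.$$
This is negative on the boundary of the ball, so by concavity the maximum is inside. Maximizing the quadratic gives the claim. ∎

*Proof of Corollary 1.* Put $g^*=X\{Y^*-\mu(X^{\mathrm T}\beta_0)\}$. Given the first fold, the $g_i^*$ are independent, identically distributed, bounded and centered. Since $R/\hat\pi+\bar v\ge R$, their covariance satisfies
$$\Sigma\succeq P\{XX^{\mathrm T}\operatorname{var}(Y^*\mid Z,R)\}\succeq\eta E\{XX^{\mathrm T}\operatorname{var}(Y\mid Z)\}\succeq cI.$$
Let $s_n=n^{-1/2}+\rho_n$. Theorem 1 gives
$$\bar g(\beta_0)=O_p(s_n),\qquad\hat\Sigma(\beta_0)=\Sigma+o_p(1). \tag{S1.4}$$
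Integrating $\mu'$ along a segment gives
$$\bar g(\beta)=\bar g(\beta_0)-\hat H(\beta)(\beta-\beta_0). \tag{S1.5}$$
With probability tending to one, the symmetric matrices $\hat H(\beta)$ have eigenvalues in $[c,C]$ for all $\beta\in\mathcal B$. On the same event, $-\bar g$ is the gradient of a strongly convex function on $\mathcal B$.

For $M\supseteq M_0$, minimize this function over the vectors in $\mathcal B$ supported on $M$. The minimizer $\beta$ satisfies $\bar g(\beta)^{\mathrm T}(\beta-\beta_0)\ge0$, so (S1.5) gives $|\beta-\beta_0|\le C|\bar g(\beta_0)|$. It is therefore interior with probability tending to one, and then equals $\hat\beta_M$. Thus
$$\hat\beta_M-\beta_0=O_p(s_n),\qquad M\supseteq M_0. \tag{S1.6}$$

If $\rho_n=o(n^{-1/2})$, then $\bar g(\beta_0)=\mathbb P_3g^*+o_p(n^{-1/2})$. The Lindeberg theorem, applied given the first fold, shows that $\sqrt N\Sigma^{-1/2}\bar g(\beta_0)$ is asymptotically standard normal. Lemma 4 and (S1.4) give the chi-squared limit.

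Finally, let $\Delta_\pi+\Delta_a\to0$. By Lemmas 2 and 3(c), the functions $e_\pi,e_a,\bar v,\bar u$ all have norm $o_p(1)$. So $Y^*-a-R(Y-a)/\pi$ has norm $o_p(1)$ and conditional mean zero given $Z$. Its contribution to $\mathbb P_3g^*$ is $o_p(n^{-1/2})$.

Now use (S1.5) and $\hat H(\hat\beta)=H+o_p(1)$. Restoring the $2m=o(n)$ omitted observations changes the resulting centered average by $o_p(n^{-1/2})$. ∎

### S1.3 Proof of Theorem 2

By (S1.4)–(S1.6) and Lemma 4, $\ell(\hat\beta_{M_0})=O_p(ns_n^2)=o_p(\omega_n)$.

**(I)** If $M\supsetneq M_0$, then $\ell\ge0$ gives
$$\mathrm{ELCIC}(M)-\mathrm{ELCIC}(M_0)\ge\omega_n-o_p(\omega_n).$$

**(II)** If $M\not\supseteq M_0$ and $\hat\beta_M$ exists, then $|\hat\beta_M-\beta_0|\ge b_n$. The assumptions imply $s_n=o(b_n)$. By (S1.5) and Lemma 4, $\ell(\hat\beta_M)\ge cnb_n^2$ with probability tending to one. This dominates $L\omega_n$.

There are finitely many models, so the theorem follows. ∎

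### S1.4 Proof of Theorem 3

*Upper bounds.* Take $m=\lfloor n/3\rfloor$. Any bound on the global Rademacher averages of $\Pi-\Pi$ and $\mathcal A-\mathcal A$ that is at least $1/m$ can serve as $\epsilon^2$.

For (a), choose $p'>\max(p,2)$ with $\gamma<1/p'$. By (3.1) and (3.3), $\epsilon^2=Cn^{-1/p'}$ works for every distribution of $Z$. Apply Theorem 2 with $\tau=n^{-1/p'}\log n$ and $\omega_n=n\tau^2\log n$.

For (c), finiteness of $\operatorname{fat}$ and the same inequalities give a distribution-free $\epsilon\to0$. Take $\tau=\epsilon$, $\omega_n=n\tau$ and $b_n=\tau^{1/4}$.

*Lower bounds.* We use Poisson moment matching, as in Wu and Yang (2016) and, for treatment effects, Zeng et al. (2024). The parametrization by $1/\pi$ follows Robins et al. (2009).

**Lemma 5.** *Fix an integer $k\ge3$. Suppose that, along a sequence $n\to\infty$, one of the classes $\delta$-shatters $K$ points, where $n\le K^{1-2/k}$. Then there are numbers $\theta\ge c_k\delta$ such that no selector has vanishing error probability uniformly over the members of $\mathcal P$ with $\beta_0\in\{0,\theta\}$. Here $c_k>0$ depends only on $k$ and $\eta$.*

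*Proof. Step 1: a submodel.* The restrictions of the class to the shattered points contain the cube $\prod_j[h_j-\delta,h_j+\delta]$. Indeed, the convex hull of the shattering functions has support function at least $y^{\mathrm T}h+\delta\sum_j|y_j|$ in each direction $y$. Let $\bar h$ be the average of the $h_j$, and set
$$(w_j^0,\delta_1,a_j^0,\delta_2)=
\begin{cases}(1/h_j,\ \delta,\ 0,\ 1/2)&\text{if }\Pi\text{ shatters},\\ (3/2,\ 1/2,\ (h_j-\bar h)/4,\ \delta/4)&\text{otherwise}.\end{cases}$$
In both cases $\sum_jw_j^0a_j^0=0$.

Suppose that $|w_j-w_j^0|\le\delta_1$ and $|a_j-a_j^0|\le\delta_2$. Then $1\le w_j\le1/\eta$ and $|a_j|\le1/2$. Moreover, $\mathcal P$ contains every distribution on these points with $Y=\pm1$ and
$$\pi(z_j)=1/w_j,\qquad a(z_j)=a_j+r,\qquad|r|\le1/4.$$
In the first case this holds because $1/w_j\in[h_j-\delta,h_j+\delta]$. In the second case, $a=f/4+3r'/4$ for some $f\in\mathcal A$ and some constant $|r'|\le1$.

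*Step 2: two priors.* Let $J$ be binomial$(k,1/2)$, let $t=1+J/k$, and let $\xi$ be an independent random sign. Under prior 0, let $\zeta$ be another independent sign. Under prior 1, let $\zeta=(-1)^J\xi$.

A $k$th difference annihilates polynomials of degree below $k$, so $E(-1)^Jt^i=0$ for $i<k$. The two priors therefore agree on all polynomials in $(t,\xi,\zeta)$ of degree below $k$. However, $E(\xi\zeta/t)$ is zero under prior 0, while under prior 1 it equals
$$c^*=2^{-k}k\int_0^1y^{k-1}(1-y)^k\,dy>0.$$

Draw independent copies for $j\le K$, and set
$$w_j=w_j^0+\delta_1\xi_j/t_j,\qquad a_j=a_j^0+\delta_2\zeta_j/t_j,\qquad P(Z=z_j)\propto t_jw_j.$$
For now take $r=0$.

*Step 3: the mixtures merge.* At each $z_j$, observe independent Poisson counts of the outcomes $R=0$, $RY=1$ and $RY=-1$, with means
$$\frac{2n}K\Big(t_j(w_j-1),\ \frac{t_j(1+a_j)}2,\ \frac{t_j(1-a_j)}2\Big).$$
These means are affine in $(t_j,\xi_j,\zeta_j)$, and their sum is at most $\Lambda=4n/(\eta K)$.

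Expand the joint Poisson probabilities as power series in the three means. Terms of total degree below $k$ have equal expectations under the two priors. The absolute values of the terms of degree $i$, summed over all counts, total at most $(2\Lambda)^i/i!$. Since the points are independent, the two mixtures are within total variation distance
$$K\sum_{i\ge k}(2\Lambda)^i/i!\le CK(n/K)^k\le C/K.$$

The total Poisson mean is at least $2n$, so there are at least $n$ observations with probability tending to one. Choosing $n$ of them in random order produces an independent sample from the distribution in Step 2. The two mixtures of $n$-samples therefore also merge in total variation.

*Step 4: exact values of the target.* Under prior $s\in\{0,1\}$,
$$Et_jw_j=\tfrac32w_j^0,\qquad Et_jw_ja_j=\tfrac32w_j^0a_j^0+sc^*\delta_1\delta_2.$$
The summands are bounded and independent, and $t_jw_j\ge1$. Hence
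$$\beta_0=\frac{\sum_jt_jw_ja_j}{\sum_jt_jw_j}=s\theta+O_p(K^{-1/2}),\qquad\theta=\frac{2Kc^*\delta_1\delta_2}{3\sum_jw_j^0}\ge c_k\delta.$$

Now choose $r=O_p(K^{-1/2})$ so that $\beta_0=s\theta$ exactly. With probability tending to one, $|r|\le1/4$ and the shifted distribution is in $\mathcal P$. By Pinsker's inequality, the shift changes the law of the sample by at most $\sqrt n|r|=o_p(1)$ in total variation. The two average error probabilities of any selector thus sum to at least $1-o(1)$. ∎

To prove (b), first let $\gamma>1/p$. Choose $0<p'<p$ and $k$ with $\gamma(1-2/k)>1/p'$. Along some sequence $\delta\to0$, we have $\operatorname{fat}(\delta)\ge K=\lceil\delta^{-p'}\rceil$. For $n=\lfloor K^{1-2/k}\rfloor$ we get $n^{-\gamma}=o(\delta)$, so Lemma 5 applies.

If $\gamma>1/2$, take $\pi=1$ and $Y=\pm1$. The samples with $a=0$ and $a=n^{-\gamma}$ merge in total variation.

For necessity in (c), suppose that $\operatorname{fat}(\delta)=\infty$ for some $\delta$. Apply Lemma 5 with this $\delta$, $k=4$ and $K=n^2$. ∎

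### S1.5 Proof of Theorem 4

*Sufficiency.* Write each class as an increasing union of totally bounded sets, and take a finite $1/j$-net in the $j$th set. Let $j_n\to\infty$ so slowly that these nets have at most $n$ elements. Use them as the working classes, with $m=\lfloor n/3\rfloor$.

By (3.1), Condition 2 holds with $\epsilon^2=C(\log n/n)^{1/2}$ and $\tau=n^{-1/4}$. At each fixed distribution, $\Delta_\pi\Delta_a\le2/j_n$ for large $n$. Theorem 2 applies with $\omega_n=n(\tau+1/j_n)$.

*Necessity.* We use a category argument of the type used for testing by Dembo and Peres (1994), Boeken et al. (2026) and Sutherland (2026).

Take $Y=\pm1$, and let $\alpha_n(\pi,a)$ be the probability that a given consistent selector declares $\beta_0\ne0$. The density of one observation is affine in $(\pi,\pi a)$. Tensor products of weakly convergent sequences in $L_2$ converge weakly. Hence $\alpha_n$ is sequentially continuous under weak convergence of $(\pi,\pi a)$.

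Let $\mathcal U$ be the set of measurable functions into $[\eta,1]$, and let $\mathcal V=\{a:|a|\le1/2,\ \int a=0\}$. Both are complete and separable in $L_2$. In each, the polynomials that satisfy the range bounds strictly are dense.

**(I)** *The class $\mathcal A$.* For each $a\in\mathcal A\cap\mathcal V$, the closed sets
$$\{\pi:\alpha_n(\pi,a)\le1/2\text{ for all }n\ge j\},\qquad j\ge1,$$
cover $\mathcal U$. By Baire's theorem, one of them contains a ball $O$ from a fixed countable base. Grouping by $(j,O)$ divides $\mathcal A\cap\mathcal V$ into countably many sets $S$, with $\alpha_n\le1/2$ on $O\times S$ for all $n\ge j$.

Suppose that some $S$ is not totally bounded. It contains a separated sequence $a_k$. Passing to a subsequence, $a_k\to a_\infty$ and $(a_k-a_\infty)^2\to h$ weakly, where $0\le h\le1$ and $\int h>0$.

Choose a polynomial $\pi_0\in O$ with values in $(\eta,1)$. For small $t>0$, all the functions $\pi_k=\pi_0+t(a_k-a_\infty)$ lie in $O$. Moreover,
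$$(\pi_k,\pi_ka_k)\to(\pi_0,\pi_0a')\ \text{ weakly},\qquad a'=a_\infty+th/\pi_0.$$
So $\alpha_n(\pi_0,a')\le1/2$ for all $n\ge j$. But $\pi_0\in\Pi$, $\int a'>0$, and $|a'|\le3/4$ for small $t$. This contradicts consistency.

Thus $\mathcal A\cap\mathcal V$ is a countable union of totally bounded sets. By convexity it contains $(a-\int a)/4$ for every $a\in\mathcal A$, so $\mathcal A$ is such a union too.

**(II)** *The class $\Pi$.* The same argument in $\mathcal V$ divides $\Pi$ into countably many sets $S$, with $\alpha_n\le1/2$ on $S\times O$ for all $n\ge j$, where $O$ is now a ball in $\mathcal V$. If some $S$ is not totally bounded, take $\pi_k\in S$ with $\pi_k\to\pi_\infty$ and $(\pi_k-\pi_\infty)^2\to h$ weakly, where $\int h>0$.

Choose a polynomial $a_0\in O$ with $|a_0|<1/2$, and set
$$f_k=\pi_k-\pi_\infty-h/\pi_\infty,\qquad a_k=a_0+t\Big(f_k-\int f_k\Big).$$
For small $t>0$, all $a_k$ lie in $O$. Also
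$$(\pi_k,\pi_ka_k)\to(\pi_\infty,\pi_\infty a')\ \text{ weakly},\qquad a'=a_0+t\int h/\pi_\infty.$$
For small $t$, the function $a'$ is a polynomial bounded by $3/4$, so it belongs to $\mathcal A$. Its mean is positive, yet $\alpha_n(\pi_\infty,a')\le1/2$ for all $n\ge j$. This again contradicts consistency. ∎
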